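# The Optimal Number of Quantized Features for Uniform Approximation of Smooth Shift-Invariant Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Kannan, Cloninger and Saab approximate a shift-invariant kernel by inner products of quantized, linearly condensed random Fourier features. We determine how few features any scheme of this form can use. For a class of smooth kernels that includes the Gaussian, on a large cube of volume $n$ in fixed dimension $d$, we find the optimal number up to a factor $1+o(1)$ at every bit depth $b$, for errors below $n^{-1/2}$ by a power of $n$. A $b$-bit feature turns out to be worth $b+\frac12\log_2 n$ bits of precision. This produces a sharp threshold: for the Gaussian kernel with a bilinear read-out and error $n^{-\theta}$, one-bit features are asymptotically as efficient as real-valued ones if and only if $\theta\le 1+d/4$. On a fixed cube, the best error for the Gaussian kernel with $B$ bits is $\exp(-B^{1/(d+1)+o(1)})$, so the total error cannot decay exponentially in the number of bits.

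## 1. Introduction

A kernel machine becomes cheap to train once its kernel is replaced by an inner product of short feature vectors. For a continuous, real, positive definite, shift-invariant kernel with $k(x,x)=1$, Bochner's theorem provides a probability measure $\Lambda$ on $\mathbb R^d$ such that
$$k(x,y)=\int \phi_x\overline{\phi_y}\,d\Lambda,\qquad \phi_x(\omega):=e^{\mathrm i\omega^\top x}.$$
The random Fourier features (RFFs) of Rahimi and Recht [17] sample this integral. Zhang, Kannan, Cloninger and Saab [20] use noise shaping to round $m$ such features to a vector $q(x)\in\mathcal A^m$, where $\mathcal A$ consists of $2^b$ equally spaced points from $-1$ to $1$. They then estimate the kernel by
$$\widehat k(x,y)=\langle Vq(x),Vq(y)\rangle \tag{1}$$
with a condensation matrix $V\in\mathbb R^{p\times m}$.

Their Theorem 3.1 bounds the uniform error on a compact set by a multiple of $(\log p/p)^{1/2}$, plus quantization terms that can be made exponentially small. To guarantee error $\varepsilon$, the first term requires $p\gtrsim\varepsilon^{-2}$. We ask how small $m$ can be when both $q$ and $V$ may be chosen freely.

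The linear read-out is essential to this question. An unrestricted decoder could store the digits of $x$ and evaluate $k$, but one could not train a linear model on those digits in place of the kernel machine.

### 1.1. Related Work

Other quantizers for RFFs include stochastic rounding [21], Lloyd–Max quantization [14], and the semi-quantized scheme of [18], which leaves one argument unquantized. Their guarantees are at best of Monte Carlo order. Quadrature [6, 8] and polynomial approximation [2] converge much faster in fixed dimension, but use real-valued features.

The closest lower bounds [4, 15] apply Alon's rank theorem [1] to well-separated points. They cannot exceed the number of such points, and they do not depend on the bit depth. Volumetric bounds do depend on it. They are nearly attained for frame quantization of a Euclidean ball [5], and the entropy of the unit ball of a kernel's Hilbert space is estimated in [19]. Here, however, only the $d$-dimensional manifold $\{\phi_x\}$ has to be encoded, and its entropy is far too small to explain the cost. We know of no earlier matching bounds in our setting, even for real-valued features.

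### 1.2. Methods and Contributions

For the lower bound, we add the codewords of many random points with small integer coefficients. The sum determines a high-dimensional real vector accurately, yet each of its coordinates has little entropy. The second half of this argument is the coin-weighing bound of Erdős and Rényi [9]. We count eigenvalues by a trace argument in the spirit of Landau [13].

The upper bound is attained by the following encoder.

> **Algorithm 1: Asymptotically optimal quantized features**
> 1. Write $x=c_i+u$, where $c_i$ is the center of a small cell.
> 2. Compute Fourier features $z(u)$ on a lattice of frequencies.
> 3. Noise-shape $z(u)$ into a vector of integers with a common range (Lemma 2.2).
> 4. Spread each integer over $b$-bit coordinates that are shared by all cells (Lemma 2.3).
> 5. Append a negligible number of random features that correct the remaining error.

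Step 3 combines the geometric mean decomposition [12] with Babai's rounding [3]. Step 4 uses, over the integers, the affine-plane codes known from private information retrieval [10, 11]. Sampling the residual of a deterministic approximation, as in Step 5, goes back at least to Makovoz [16].

Our contributions are as follows.

- Theorem 3.1 gives the optimal number of features on large domains, including the constant, at every bit depth. It covers estimators of the form (1), general bilinear estimators, and semi-quantized estimators.
- Corollary 3.2 locates the accuracy at which one-bit features begin to cost more than real-valued ones.
- Theorem 3.3 gives the optimal exponent of error decay in the number of bits on a fixed domain.

## 2. Noise Shaping Quantization Preliminaries

Throughout, $d$ is fixed, logarithms are natural unless marked, and $\mathcal X=[0,\ell]^d$ with $\ell\ge1$. Equivalently, one may take the unit cube and bandwidth $1/\ell$. We assume that $\Lambda$ has a bounded even density $f$ with
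$$-\log f(\omega)=(1+o(1))\Psi(\omega)\qquad(\|\omega\|\to\infty).\tag{2}$$
Here $\Psi$ is continuous, even, positive away from $0$, and homogeneous of degree $a>0$. The Gaussian kernel $e^{-\|x-y\|_2^2/2}$ has $\Psi=\|\omega\|_2^2/2$. The Cauchy kernel $\prod_j(1+(x_j-y_j)^2)^{-1}$ has $\Psi=\|\omega\|_1$.

**Definition 2.1 (Schemes).** An *$m$-feature scheme* is a Borel map $q:\mathcal X\to\mathbb R^m$ together with an estimator in one of three formats:

- *linear:* $\widehat k(x,y)=\langle q(x),w(y)\rangle$, with $w:\mathcal X\to\mathbb R^m$ arbitrary;
- *bilinear:* $\widehat k(x,y)=q(x)^\top Sq(y)$, with $S$ symmetric;
- *Gram:* $\widehat k$ is given by (1), with $V$ arbitrary.

Its *error* is $\sup_{x,y\in\mathcal X}|\widehat k(x,y)-k(x,y)|$. It is a *$b$-bit* scheme if $q(\mathcal X)\subseteq\mathcal A^m$, and $b=\infty$ means that $q$ is unrestricted. We write
$$m_b^{\rm lin}\le m_b^{\rm bil}\le m_b^{\rm Gram}$$
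for the least $m$ at which error at most $\varepsilon$ is possible in each format.

More generally, a scheme *uses $B$ bits* if each coordinate $q_l$ takes values in an arithmetic progression with $K_l\ge2$ terms and $\sum_l\log_2K_l\le B$.

The linear format includes semi-quantized schemes. The last part of the definition includes the condensed $\Sigma\Delta$ words stored in [20].

We need two quantization lemmata, both proved in Appendix A. The first lets coordinates with different accuracy requirements share one range.

**Lemma 2.2 (Equalizing noise shaping).** *Let $W$ be an $s\times s$ diagonal matrix whose diagonal entries are at least $1$ and have geometric mean at most $Q$. There is an $s\times s$ matrix $U$ such that every $z\in\mathbb R^s$ admits $t\in\mathbb Z^s$ with*
$$\|W(z-Ut)\|_2\le \sqrt s/2,\qquad \|t\|_2\le Q\,(\|z\|_2+\sqrt s/2).$$

The second represents a large multiple of a basis vector $\mathbf e_i$ by small digits, with little redundancy.

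**Lemma 2.3 (Affine-plane condensation).** *Let $P,R$ be positive integers with $R\le\sqrt P$. There is a matrix $A$ with $P$ rows and at most $P+2R\sqrt P$ columns such that, for every $i\le P$ and every integer $0\le t\le R(2^b-1)$, some vector $c$ with entries in $\{0,\dots,2^b-1\}$ satisfies $Ac=t\,\mathbf e_i$.*

## 3. Main Results and Space Complexity

### 3.1. Approximation error bounds

#### 3.1.1. Exact asymptotics on large domains

Put
$$n:=\ell^d,\qquad v:=\tfrac12\log n,\qquad L:=\log\frac1{\varepsilon\sqrt n},\qquad N:=\frac{n\operatorname{vol}\{\Psi\le L\}}{(2\pi)^d},$$
$$h:=\frac{aL}{a+d},\qquad h^+:=\frac12\Bigl(h+v+h\,(1-v/L)_+^{1+d/a}\Bigr).$$
The following theorem is proved in Appendices B and C.

**Theorem 3.1.** *Let $k$ satisfy (2) and fix $c>0$. Suppose that $n\to\infty$ and $c\log n\le L\le n^{o(1)}$. Then, uniformly in $b\in\{1,2,\dots,\infty\}$,*
$$m_b^{\rm lin}\sim m_b^{\rm bil}\sim N\max\Bigl\{1,\frac{h}{\log(2^b\sqrt n)}\Bigr\},\qquad m_b^{\rm Gram}\sim N\max\Bigl\{1,\frac{h^+}{\log(2^b\sqrt n)}\Bigr\}.$$

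The hypothesis allows every $\varepsilon$ from $n^{-1/2-c}$ down to $\exp(-n^{o(1)})$. To leading order, $N$ counts the frequencies, at Nyquist density, where $f$ exceeds $\varepsilon\sqrt n$. The numbers $h$ and $h^+$ are the average precisions, in nats, that these frequencies need. Each feature supplies $\log(2^b\sqrt n)$ nats.

The first equivalence says that leaving one argument unquantized gains nothing asymptotically. Substituting $L=(2\theta-1)v$ gives a threshold.

**Corollary 3.2.** *Fix $\theta>1/2$ and a finite $b$, and let $\varepsilon=n^{-\theta}$. Then*
$$\frac{m_b^{\rm bil}}{m_\infty^{\rm bil}}\longrightarrow\max\Bigl\{1,\frac{a(2\theta-1)}{a+d}\Bigr\}.$$
*In particular, one-bit features asymptotically match real-valued features if and only if $\theta\le1+\frac d{2a}$.*

The Gram format has an earlier threshold. For the Gaussian kernel in the plane, $h^+=L/2+v^2/(4L)$ when $L\ge v$. The threshold is then $\theta=1+\frac1{2\sqrt2}$ instead of $\frac32$. The three formats have the same asymptotics when $L/\log n\to\infty$.

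#### 3.1.2. Error decay on a fixed domain

The next theorem is proved in Appendix D.

**Theorem 3.3.** *Let $k$ satisfy (2), fix $\ell$, and put $a_*=\min\{a,1\}$. In each of the three formats, the infimum of the errors of schemes that use $B$ bits is*
$$\exp\bigl(-B^{\,a_*/(a_*+d)+o(1)}\bigr)\qquad(B\to\infty).$$
*One-bit Gram schemes attain this rate.*

Hence the exponential decay in the bit budget that [20] obtains for its quantization terms cannot hold for the total error, whatever the frequencies, quantizer and condensation matrix.

### 3.2. Space complexity

For the Gaussian kernel, $N=n\,(L/2\pi)^{d/2}/\Gamma(1+d/2)$. Table 1 compares the costs at error $n^{-\theta}$, where $N=n^{1+o(1)}$.

**Table 1.** Cost per sample for the Gaussian kernel, with $\theta>1/2$ and $b$ fixed.

| Method | Cost |
|---|---|
| Guarantee of [20, Theorem 3.1] | $\gtrsim n^{2\theta}$ condensed coordinates |
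| Optimal real-valued features | $\sim N$ real numbers |
| Optimal $b$-bit features, bilinear format | $\sim bN\max\{1,\frac{4\theta-2}{d+2}\}$ bits |

Among fixed bit depths, $b=1$ is therefore optimal, and depth $b$ uses asymptotically $b$ times as much memory.

**Remark 3.4.** The restriction to $\varepsilon<n^{-1/2}$ is natural. If $n\ge\varepsilon^{-2}$, apply Theorem 3.1 to a subcube of volume $\varepsilon^{-2+c}$ and let $c\to0$. This shows that $\varepsilon^{-2+o(1)}$ features are necessary, in agreement with [1, 4]. In that range the exponent $1/2$ in [20] cannot be improved.

## 4. Conclusion

We have found the optimal number of quantized features for uniform approximation of smooth shift-invariant kernels on large cubes, and the optimal exponent of error decay on fixed cubes.

The results are asymptotic in fixed dimension, and we make no claim about practical problem sizes. Our encoder is designed for the kernel and the domain, whereas the quantizers of [20] see only the RFF values. For $b\ge2$, the entropy bound uses the equal spacing of the alphabet. On a fixed cube, our bounds on the number of bits still differ by a power of $\log\log(1/\varepsilon)$.

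## Appendix A. Quantization Methods

*Proof of Lemma 2.2.* Every real square matrix $A$ with $|\det A|=1$ satisfies $AO_1=O_2H$ for orthogonal $O_1,O_2$ and an upper triangular $H$ with unit diagonal [12]. Indeed, $1$ lies between the extreme singular values of $A$, so some unit vector $o$ has $\|Ao\|_2=1$. In orthonormal bases beginning with $o$ and $Ao$, the matrix is block triangular with corner entry $1$. Induction applies to the other diagonal block.

Let $\overline W\le Q$ be the geometric mean. Apply this factorization to $W/\overline W$ and set $U=O_1/\overline W$. Then
$$W(z-Ut)=O_2(O_2^\top Wz-Ht).$$
Choose $t_s,t_{s-1},\dots,t_1$ in turn by rounding, so that $\|O_2^\top Wz-Ht\|_\infty\le\frac12$. This gives the first bound. Since $W\succeq I$, we also have $\|z-Ut\|_2\le\sqrt s/2$. The second bound follows from $\|t\|_2=\overline W\|Ut\|_2$. ∎

*Proof of Lemma 2.3.* Choose a prime $p\in[\sqrt P,2\sqrt P]$ and identify $\{1,\dots,P\}$ with a subset of $\mathbb F_p^2$. Fix $R$ parallel classes of lines. Give $A$ a column $-\mathbf e_j$ for each point $j$, and a column $\sum_{j\in\lambda}\mathbf e_j$ for each of the $Rp$ lines $\lambda$.

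Write $t=t_1+\dots+t_R$ with integers $0\le t_l\le2^b-1$. Assign the coefficient $t_l$ to the line of class $l$ through $i$, and to every point $j\ne i$ on it. These lines meet only at $i$, so no point receives two coefficients. Set all other coefficients to zero. Class $l$ then contributes exactly $t_l\mathbf e_i$. ∎

## Appendix B. Proof of Theorem 3.1: Lower Bounds

Below, $\gamma>0$ is a small fixed number that is sent to zero last. Constants $C$ may change from line to line. They depend only on the kernel and on fixed parameters such as $c$, $\gamma$ and $r$, and never on $b$. Constants in $O(\gamma)$ do not depend on $\gamma$.

To treat the formats together, set
$$\Phi(\sigma):=\begin{cases}\sigma&\text{(linear and bilinear)},\\ \max\{\sigma,(\sigma+v)/2\}&\text{(Gram)}.\end{cases}$$
This function is increasing and $1$-Lipschitz. Let $\overline\Phi$ be the mean of $\Phi(L-\Psi)$ over $\{\Psi\le L\}$. By homogeneity,
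$$\frac{\operatorname{vol}\{L-\Psi\ge\sigma\}}{\operatorname{vol}\{\Psi\le L\}}=(1-\sigma/L)^{d/a}\qquad(0\le\sigma\le L).\tag{3}$$
Integrating (3) gives $\overline\Phi=h$ in the first case. It gives $\overline\Phi=h^+$ in the second, because there $2\Phi(\sigma)=\sigma+v+(\sigma-v)_+$. Under the hypotheses of Theorem 3.1,
$$\overline\Phi\asymp L,\qquad \log(1/\varepsilon)=L+v=O(L),\qquad N\asymp nL^{d/a},\qquad \log L=o(v).$$

### B.1. Useful Lemmata

For points $x_1,\dots,x_M\in[0,\ell-\frac12]^d$, define the real positive semidefinite matrix
$$G_{ij}:=\int\omega_1^2\,e^{\mathrm i\omega^\top(x_i-x_j)}f(\omega)\,d\omega .$$

**Lemma B.1.** *Fix an integer $r\ge1$ and let $\varepsilon\le(2r)^{-r}$. There is $D=D(r)\ge1$ such that $\Gamma:=D^2\varepsilon^{2/r}G$ has the following properties for every $m$-feature linear scheme of error at most $\varepsilon$.*

(i) *The eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of $\Gamma$ satisfy $\sum_{j>m}\mu_j^2\le CM^2\varepsilon^2$.*

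(ii) *If the scheme uses $B$ bits, then with $F=I+\Gamma^2/(M\varepsilon^2)$,*
$$B\log2+m\bigl(\tfrac12\log M+C\bigr)\ge\tfrac12\log\det F-CM.\tag{4}$$

(iii) *If it is also a Gram scheme, then (4) holds with $F=I+\Gamma^2/(M\varepsilon^2)+\widehat\Gamma/\varepsilon$, for some $\widehat\Gamma\succeq0$ with $\|\widehat\Gamma-\Gamma\|_{\mathrm F}\le CM\varepsilon$.*

*Proof.* Solving a Vandermonde system and clearing denominators gives integers $\alpha_0,\dots,\alpha_r$ and $D\ge1$ with
$$\sum_j\alpha_jj^s=D\,\mathbf 1_{\{s=1\}}\qquad(0\le s\le r).$$
Define $\Delta_tq(x):=\sum_j\alpha_jq(x+jt\mathbf e_1)$, and likewise for $w$. Put $\delta=\varepsilon^{1/r}$. For $x=x_i$ and $0\le t\le\delta$, all points involved lie in $\mathcal X$.

The symbol $\varphi(\theta)=\sum_j\alpha_je^{\mathrm ij\theta}$ satisfies $|\varphi(\theta)|\le C|\theta|$ and $|\varphi(\theta)-\mathrm iD\theta|\le C|\theta|^{r+1}$ on $\mathbb R$. All moments of $\Lambda$ are finite. Hence, for $t,t'\in[0,1]$,
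$$\begin{aligned}\langle\Delta_{\delta t}q(x_i),\Delta_{\delta t'}w(x_j)\rangle&=\int \varphi(\delta t\omega_1)\overline{\varphi(\delta t'\omega_1)}\,e^{\mathrm i\omega^\top(x_i-x_j)}d\Lambda+O(\varepsilon)\\&=tt'\,\Gamma_{ij}+O(\varepsilon).\end{aligned}\tag{5}$$

Let $\tau$ be uniform on $[-1,1]^M$, and define
$$Z:=\sum_{i=1}^M\operatorname{sign}(\tau_i)\,\Delta_{\delta|\tau_i|}q(x_i),\qquad Y_j:=\langle Z,\Delta_\delta w(x_j)\rangle.$$
By (5), $Y_j-(\Gamma\tau)_j$ is a sum of $M$ independent symmetric variables of size $O(\varepsilon)$. Therefore
$$\mathbb E\|Y-\Gamma\tau\|_2^2\le CM^2\varepsilon^2.\tag{6}$$

(i) The vector $Y$ lies in a fixed subspace of dimension at most $m$. Let $\Pi$ be the orthogonal projection onto it. The left side of (6) is at least $\frac13\|(I-\Pi)\Gamma\|_{\mathrm F}^2\ge\frac13\sum_{j>m}\mu_j^2$.

(ii) We use two standard facts [7]. An integer-valued variable of variance $\sigma^2$ has entropy at most $\frac12\log(2\pi e(\sigma^2+\frac1{12}))$. A random vector with covariance $\Sigma$ has differential entropy at most $\frac12\log\det(2\pi e\Sigma)$.

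Since $\sum_j\alpha_j=0$, the coordinate $Z_l$ is an integer multiple of the spacing of the $l$-th progression. That integer has variance at most $CK_l^2M$. By the first fact and subadditivity, the entropy $H(Z)$ is at most the left side of (4).

Let $\Sigma$ be the covariance of $\tau-\mathbb E[\tau\mid Z]$. By the second fact,
$$H(Z)\ge I(\tau;Z)\ge M\log2-\tfrac12\log\det(2\pi e\Sigma).$$
Conditional expectation is the best mean-square predictor, so $\operatorname{tr}\Sigma\le M$ and, by (6), $\operatorname{tr}(\Gamma^2\Sigma)\le CM^2\varepsilon^2$. Thus $\operatorname{tr}(F\Sigma)\le CM$. The arithmetic–geometric mean inequality gives $\det F\det\Sigma\le C^M$, and (4) follows.

(iii) Now $w=V^\top Vq$. Let $\widehat\Gamma$ be the Gram matrix of the vectors $y_i=V\Delta_\delta q(x_i)$. By (5), $\widehat\Gamma_{ij}=\Gamma_{ij}+O(\varepsilon)$, and
$$\|V\Delta_{\delta t}q(x_i)-ty_i\|_2^2=(t^2-2t^2+t^2)\Gamma_{ii}+O(\varepsilon)=O(\varepsilon).$$
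Averaging over the signs gives $\mathbb E\|VZ-\sum_i\tau_iy_i\|_2^2\le CM\varepsilon$. Hence $\operatorname{tr}(\widehat\Gamma\Sigma)\le CM\varepsilon$. The larger matrix $F$ therefore still satisfies $\operatorname{tr}(F\Sigma)\le CM$, and the proof of (ii) applies. ∎

**Lemma B.2.** *Let $\ell\ge1$ and $L\to\infty$. One can choose $M\asymp N$ points such that, for every fixed $\theta\in(0,1]$, the number of eigenvalues of $G$ that are at least $e^{-\theta L}$ is at least*
$$\Bigl(\bigl(1-\tfrac1{2\ell}\bigr)^d\theta^{d/a}-o(1)\Bigr)N.$$

*Proof.* Choose $A\asymp L^{1/a}$ with $\{\Psi\le L\}\subseteq[-A,A]^d$. Take all points of $(\pi/A)\mathbb Z^d$ in $[0,\ell-\frac12]^d$. Then $M\asymp N$ and $M\ge((\ell-\frac12)A/\pi)^d$.

Fix $0<\theta'<\theta''<\theta$ and let $E=\{\Psi\le\theta'L,\ |\omega_1|\ge A_0\}$. If the constant $A_0\ge1$ is large enough, (2) gives $\omega_1^2f\ge e^{-\theta''L}$ on $E$. Hence $G\succeq e^{-\theta''L}\Pi$ for large $L$, where
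$$\Pi_{ij}:=(2A)^{-d}\int_Ee^{\mathrm i\omega^\top(x_i-x_j)}d\omega .$$
The exponentials are orthogonal on $[-A,A]^d$, so $0\preceq\Pi\preceq I$. Therefore at least $\operatorname{tr}\Pi-M/L$ eigenvalues of $\Pi$ are at least $1/L$. Moreover,
$$\operatorname{tr}\Pi=\frac{M\operatorname{vol}E}{(2A)^d}\ge\Bigl(\bigl(1-\tfrac1{2\ell}\bigr)^d(\theta')^{d/a}-o(1)\Bigr)N.$$
Since $e^{-\theta''L}/L\ge e^{-\theta L}$ for large $L$, letting $\theta'\uparrow\theta$ completes the proof. ∎

### B.2. Proof of the lower bounds

Take the points of Lemma B.2. Fix $r$ so large that $\varepsilon^{2/r}\ge e^{-\gamma L}$. For each $j\ge1$ with $(j+1)\gamma<1$, put $\sigma_j=j\gamma L$. Let $\mathcal S_j$ be the span of the eigenvectors of $\Gamma$ with eigenvalue at least $e^{\sigma_j-L}$. Then
$$\dim\mathcal S_j\ge\bigl((1-(j+1)\gamma)^{d/a}-o(1)\bigr)N.\tag{7}$$
Since $e^{-L}=\varepsilon\sqrt n$ and $M\le nL^C$, we also have
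$$\frac{M^2\varepsilon^2}{e^{2\gamma L-2L}}=\frac{M^2}{n}e^{-2\gamma L}=o(N).\tag{8}$$

Lemma B.1(i) and (8) give $\dim\mathcal S_1\le m+o(N)$. Letting $\gamma\to0$ in (7), we obtain $m\ge(1-o(1))N$. This settles $b=\infty$.

Now let $b$ be finite. In the linear case, the quadratic form of $F$ on unit vectors of $\mathcal S_j$ is at least $e^{2\sigma_j}n/M\ge L^{-C}e^{2\sigma_j}$.

In the Gram case, (8) shows that only $o(N)$ eigenvalues of $\widehat\Gamma-\Gamma$ exceed $\frac12e^{\gamma L-L}$ in modulus. Consider unit vectors of $\mathcal S_j$ orthogonal to the corresponding eigenvectors. On them the preceding bound still holds, and in addition the form of $\widehat\Gamma/\varepsilon$ is at least
$$\tfrac12e^{\sigma_j-L}/\varepsilon=\tfrac12e^{\sigma_j+v}.$$

In both cases, $F$ has at least $\dim\mathcal S_j-o(N)$ eigenvalues that are at least $L^{-C}e^{2\Phi(\sigma_j)}$. All its eigenvalues are at least $1$. Comparing (7) with (3) and summing over the finitely many levels $j$ gives
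$$\begin{aligned}\tfrac12\log\det F&\ge\frac{n}{(2\pi)^d}\int_{\{\Psi\le(1-2\gamma)L\}}\Phi(L-\Psi-2\gamma L)\,d\omega-o(NL)\\&\ge(1-O(\gamma)-o(1))\,N\overline\Phi .\end{aligned}$$
In (4) we have $B=bm$, $\frac12\log M+C=(1+o(1))v$ and $CM=o(N\overline\Phi)$. Letting $\gamma\to0$ yields
$$m\log(2^b\sqrt n)\ge(1-o(1))N\overline\Phi.$$
Together with $m\ge(1-o(1))N$, this proves all the lower bounds. ∎

## Appendix C. Proof of Theorem 3.1: Upper Bounds

We may assume $b<\infty$, since the case $b=\infty$ follows by taking $b$ large. We use features with values in $\{0,\dots,2^b-1\}$ and call them *digits*. After one constant feature is appended, every affine function of the digits is a linear function of a vector over $\mathcal A$.

The kernel is Lipschitz. So there is a finite set $\mathcal X_0\subset\mathcal X$ with $|\mathcal X_0|\le e^{CL}$ such that rounding both arguments to $\mathcal X_0$ changes $k$ by at most $\varepsilon/2$. It suffices to achieve error $o(\varepsilon)$ on $\mathcal X_0$.

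Put $L_+=(1+\gamma)L$ and $\eta=e^{-\gamma L/3}$. Note that $L^C\eta\to0$ for every fixed $C$.

### C.1. Local Fourier features

Cover $\mathcal X$ by a grid of $P=\lceil\ell/L^2\rceil^d$ cubes of side $L^2$, with centers $c_i$. Write each point as $x=c_i+u$ with $\|u\|_\infty\le L^2/2$.

Let $k_0=\lceil3\log(1/\varepsilon)\rceil$ and $T=L^2+4ek_0\sim L^2$. Convolve the indicator of $[-L^2/2-ek_0,\,L^2/2+ek_0]$ with $k_0$ copies of the uniform density on $[-e,e]$, and let $\chi$ be the $d$-fold tensor power of the result. Then $\chi=1$ on $[-L^2/2,L^2/2]^d$, and $\chi$ is supported in $[-T/2,T/2]^d$. Its transform $g(\omega):=T^{-d}\int\chi(u)e^{\mathrm i\omega^\top u}du$ satisfies
$$|g(\omega)|\le\min\{1,(e\|\omega\|_\infty)^{-k_0}\}.$$

For $\nu\in(2\pi/T)\mathbb Z^d$, set
$$z_\nu(u):=\cos\nu^\top u+\sin\nu^\top u,\qquad g_\nu(\omega):=\tfrac{1+\mathrm i}2\,g(\omega-\nu)+\tfrac{1-\mathrm i}2\,g(\omega+\nu).$$
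Expanding $\chi(u)e^{\mathrm i\omega^\top u}$ in a Fourier series of period $T$ gives
$$e^{\mathrm i\omega^\top u}=\sum_\nu g(\omega-\nu)e^{\mathrm i\nu^\top u}=\sum_\nu z_\nu(u)g_\nu(\omega)\qquad(\|u\|_\infty\le L^2/2).\tag{9}$$
Call $\nu$ *near* $\omega$ if $\|\omega-\nu\|_\infty\le1$ or $\|\omega+\nu\|_\infty\le1$. The bound on $g$ implies
$$\sum_\nu|g_\nu(\omega)|\le L^C,\qquad\sum_{\nu\text{ not near }\omega}|g_\nu(\omega)|\le L^C\varepsilon^3.\tag{10}$$

Define
$$\Psi^*(\omega):=\max_{\|\omega'-\omega\|_\infty\le1}\Psi(\omega'),\qquad\Omega_0:=\{\Psi^*\le L_+\},\qquad\sigma(\omega):=L_+-\Psi^*(\omega).$$
The set $\Omega_0$ lies in a cube of side $O(L^{1/a})$. Continuity and homogeneity give $\Psi^*\sim\Psi$ at infinity. So for each fixed $\theta<1$, we have $f\le Ce^{-\theta\Psi^*}$ and $\int e^{\theta\Psi^*}d\Lambda<\infty$. Taking $\theta=(1+\gamma/2)/(1+\gamma)$ gives
$$f\le Ce^{\sigma-L-\gamma L/2}\ \text{ on }\Omega_0,\qquad\Lambda(\Omega_0^c)\le Ce^{-L-\gamma L/2}.\tag{11}$$

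### C.2. Quantization and condensation

Let $\Xi$ be the set of lattice frequencies $\nu$ with $\Psi(\nu)\le L_+$. For $\nu\in\Xi$, put $W_\nu=\exp\Phi(L_+-\Psi(\nu))\ge1$. Set
$$Q:=(2^b\sqrt n)^{1-\gamma},\qquad s:=\max\Bigl\{|\Xi|,\Bigl\lceil\frac{\sum_{\nu\in\Xi}\log W_\nu}{\log Q}\Bigr\rceil\Bigr\}\le L^C.$$
We have $P\sim n/T^d$, and the lattice has density $(T/2\pi)^d$. After rescaling frequencies by $L^{1/a}$, both $|\Xi|$ and $\sum\log W_\nu$ are multiples of Riemann sums with mesh tending to zero. Hence
$$Ps\le(1+O(\gamma)+o(1))\,N\max\Bigl\{1,\frac{\overline\Phi}{\log(2^b\sqrt n)}\Bigr\}.\tag{12}$$
It remains to construct a scheme with $(1+o(1))Ps+o(N)$ digits.

Pad $z(u)=(z_\nu(u))_{\nu\in\Xi}$ with zeros to length $s$, and pad the weights with ones. Their geometric mean is at most $Q$. Lemma 2.2 gives $t(u)\in\mathbb Z^s$ and a residual $r(u):=z(u)-Ut(u)$ with
$$\|t(u)\|_\infty\le t_0:=\lceil2Q\sqrt s\rceil,\qquad|r_\nu(u)|\le\sqrt s/W_\nu .$$

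Apply Lemma 2.3 with $R=\lfloor\sqrt P/L\rfloor$. Since $L=n^{o(1)}$, for large $n$ we have
$$R(2^b-1)\ge2^bn^{1/2-o(1)}\ge2t_0.$$
For $x=c_i+u$, we can therefore encode $t_0\mathbf e_i$ and the $s$ vectors $(t_l(u)+t_0)\mathbf e_i$. This takes at most $(s+1)P(1+2/L)=(1+o(1))Ps$ digits.

The $P\times s$ matrix $\mathbf e_it(u)^\top$ is a fixed linear function of these digits. Consequently, so is
$$\psi_x(\omega):=\mathbf 1_{\Omega_0}(\omega)\,e^{\mathrm i\omega^\top c_i}\sum_{\nu\in\Xi}(Ut(u))_\nu\,g_\nu(\omega).$$

If $\omega\in\Omega_0$ and $\nu$ is near $\omega$, then $\nu\in\Xi$ and $W_\nu\ge e^{\Phi(\sigma(\omega))}$. By (9) and (10), on $\Omega_0$,
$$\phi_x-\psi_x=e^{\mathrm i\omega^\top c_i}E_u+O(\varepsilon^2),\qquad E_u:=\sum_{\nu\in\Xi}r_\nu(u)g_\nu.\tag{13}$$
Since $\Phi(\sigma)\le2\log(1/\varepsilon)$, (10) also shows that on $\Omega_0$ both $|E_u|$ and $|\phi_x-\psi_x|$ are at most
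$$\rho(\omega):=L^Ce^{-\Phi(\sigma(\omega))}.$$
Set $\rho=1$ off $\Omega_0$. Then $|\phi_x-\psi_x|\le\rho$ and $\varepsilon^2\le\rho\le L^C$ everywhere.

We always have $\Phi(\sigma)\ge\sigma$, and in the Gram case also $2\Phi(\sigma)\ge\sigma+v$. So (11) gives, on $\Omega_0$,
$$\rho f\le\eta\,\varepsilon\sqrt n,\qquad\text{and in the Gram case}\qquad\rho^2f\le\eta\,\varepsilon.\tag{14}$$

### C.3. Upper bound for bilinear schemes

Write
$$k(x,y)=\underbrace{\operatorname{Re}\int\psi_x\overline{\psi_y}\,d\Lambda}_{\rm(I)}+\underbrace{\int\operatorname{Re}\bigl(\phi_x\overline{\phi_y}-\psi_x\overline{\psi_y}\bigr)d\Lambda}_{\rm(II)}.$$
Term (I) is already a symmetric bilinear form in the digits. The integrand of (II) has modulus at most $2\rho+\rho^2\le L^C\rho$. By (11) and (14),
$$\mathcal I:=\int\rho\,d\Lambda\le L^C\eta\,\varepsilon\sqrt n .$$

Draw $J=\lceil n/L^2\rceil$ independent frequencies $\omega^{(j)}$ from the probability measure $\rho\Lambda/\mathcal I$. An unbiased estimator of (II) is
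$$\frac1J\sum_{j=1}^J\frac{\mathcal I}{\rho(\omega^{(j)})}\operatorname{Re}\bigl(\phi_x\overline{\phi_y}-\psi_x\overline{\psi_y}\bigr)(\omega^{(j)}).\tag{15}$$
Its summands are bounded by $L^C\mathcal I$. By Hoeffding's inequality and a union bound over $\mathcal X_0^2$, some draw has uniform error at most
$$L^C\mathcal I\sqrt{L/J}\le L^C\eta\,\varepsilon=o(\varepsilon).$$

Fix such a draw. Then (15) is a symmetric bilinear form in the real and imaginary parts of $\phi_x(\omega^{(j)})$ and $\psi_x(\omega^{(j)})$. These $4J$ numbers are bounded by $L^C$, and $\mathcal I/\rho\le\varepsilon^{-2}$. Rounding them to multiples of $\varepsilon^4$ changes (15) by $o(\varepsilon)$. Their binary expansions take $O(JL)=o(N)$ digits in total.

By (12), letting $\gamma\to0$ proves the upper bound for bilinear schemes, and hence for linear schemes.

### C.4. Upper bound for Gram schemes

The form (15) is indefinite, so a different correction is needed. Off $\Omega_0$ we have $\psi_x=0$. Applying the argument of C.3 to $\Lambda$ restricted to $\Omega_0^c$ therefore gives a positive semidefinite form in $o(N)$ digits that approximates this part of $k$ within $o(\varepsilon)$.

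It remains to treat $\Omega_0$. Inner products and norms of functions below are taken in $L^2(\Omega_0,\Lambda)$.

Let $J'=\lceil P/L^2\rceil$, and let $\zeta_1,\dots,\zeta_P$ be independent and uniform in $\{\pm1/\sqrt{J'}\}^{J'}$. For $x=c_i+u$, append the binary expansions of the entries of $\zeta_ir(u)^\top$, to precision $e^{-CL}$ with $C$ large. This takes $O(J'sL)=o(Ps)$ digits.

The function $\sum_j\langle\zeta_j,\zeta_i\rangle e^{\mathrm i\omega^\top c_j}E_u$ is a fixed linear function of the matrix $\zeta_ir(u)^\top$. Apply this linear function to the rounded matrix and add the result to $\psi_x$. Since $P\le e^{O(L)}$, the rounding contributes $O(\varepsilon^2)$. The term $j=i$ cancels the residual in (13). We obtain a function $\widetilde\psi_x$, affine in the digits, such that on $\Omega_0$
$$\widetilde\psi_x=\phi_x+p_iE_u+O(\varepsilon^2),\qquad p_i(\omega):=\sum_{j\ne i}\langle\zeta_j,\zeta_i\rangle e^{\mathrm i\omega^\top c_j}.\tag{16}$$

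The set $\Omega_0$ is covered by $L^C$ cubes of side $2\pi/L^2$. On each of them the functions $e^{\mathrm i\omega^\top c_j}$ are orthogonal. Hence, for all $\beta\in\mathbb C^P$,
$$\int_{\Omega_0}\Bigl|\sum_j\beta_je^{\mathrm i\omega^\top c_j}\Bigr|^2d\omega\le L^C\|\beta\|_2^2.\tag{17}$$
For $x=c_i+u$ and $y$ in $\mathcal X_0$, put
$$\beta_j(x,y):=\operatorname{Re}\int_{\Omega_0}e^{\mathrm i\omega^\top c_j}E_u\overline{\phi_y}\,f\,d\omega.$$
The dual form of (17), together with (14), gives $\|\beta(x,y)\|_2\le L^C\eta\,\varepsilon\sqrt n$.

For any fixed real vector $\beta$, conditionally on $\zeta_i$, the sum $\sum_{j\ne i}\beta_j\langle\zeta_j,\zeta_i\rangle$ is a Rademacher sum of variance at most $\|\beta\|_2^2/J'$. Apply Hoeffding's inequality to all the vectors $\beta(x,y)$ and to all standard basis vectors. There are at most $e^{CL}$ events, and $n/J'\le L^C$. So some choice of the $\zeta_j$ satisfies, for all $x,y\in\mathcal X_0$ and all $j\ne i$,
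$$|\operatorname{Re}\langle p_iE_u,\phi_y\rangle|\le L^C\eta\,\varepsilon=o(\varepsilon),\qquad\langle\zeta_j,\zeta_i\rangle^2\le CL/J'.$$
For this choice, (17) and the second bound in (14) give
$$\|p_iE_u\|^2\le\eta\,\varepsilon\int_{\Omega_0}|p_i|^2d\omega\le L^C\eta\,\varepsilon\,\frac{P}{J'}=o(\varepsilon).$$

Expanding (16) and using the Cauchy–Schwarz inequality for the quadratic term, we get
$$\operatorname{Re}\langle\widetilde\psi_x,\widetilde\psi_y\rangle=\operatorname{Re}\langle\phi_x,\phi_y\rangle+o(\varepsilon).$$
The left side is a positive semidefinite form in the features. Adding the form for $\Omega_0^c$ gives an estimator of type (1) with error $o(\varepsilon)$ on $\mathcal X_0$, using $(1+o(1))Ps+o(N)$ features. By (12), letting $\gamma\to0$ completes the proof of Theorem 3.1. ∎

## Appendix D. Proof of Theorem 3.3

Here $L=\log(1/\varepsilon)-O(1)$. It suffices to show that the least number of bits needed for error $\varepsilon$ is $L^{1+d/a_*+o(1)}$.

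*Lower bound.* We first choose $M$ points so that a fixed positive fraction of the eigenvalues of $G$ are at least $e^{-L/2}$. For $a\le1$, Lemma B.2 does this with $M\asymp L^{d/a}$.

For $a>1$, take the grid $\{0,\frac1{2J},\dots,\frac{J-1}{2J}\}^d$. By (2), $\omega_1^2f$ is bounded below on some fixed unit cube. So $G$ dominates a constant multiple of a tensor product of $d$ matrices, each unitarily equivalent to
$$\Bigl(\int_0^1e^{\mathrm i\omega(j-j')/(2J)}d\omega\Bigr)_{0\le j,j'<J}.$$
For a polynomial $p$ of degree less than $J$,
$$\int_0^1|p(e^{\mathrm i\omega/(2J)})|^2d\omega=\int_0^{1/J}\sum_{l=0}^{J-1}\bigl|p(e^{\mathrm i(\omega+l/J)/(2J)})\bigr|^2d\omega .$$
The $J$ nodes on the right are at least $1/(4J^2)$ apart. Their Lagrange polynomials thus have coefficient $\ell^1$-norm at most $(8J^2)^J$. It follows that the displayed matrix has least eigenvalue at least $J^{-2}(8J^2)^{-2J}$. With $J=\lfloor c'L/\log L\rfloor$ and $c'>0$ small, all $M=J^d$ eigenvalues of $G$ are at least $e^{-L/2}$.

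In both cases $M=L^{d/a_*+o(1)}$. Apply Lemma B.1(ii) with $r=8$. A fixed fraction of the eigenvalues of $\Gamma$ are at least $\varepsilon^{3/4}$, so the same fraction of those of $F$ are at least $\varepsilon^{-1/2}/M$. Since $m\le B$, inequality (4) gives $B\log L\gtrsim ML$, as required.

*Upper bound.* The set $\{\Psi>3L\}$ has $\Lambda$-measure $o(\varepsilon)$. On its complement, $\|\omega\|_\infty\le CL^{1/a}$.

By the Jacobi–Anger expansion, the $j$-th Chebyshev coefficient of $t\mapsto e^{\mathrm i\theta t}$ on $[-1,1]$ has modulus at most $2\min\{1,(|\theta|/2)^j/j!\}$. Rescale $\mathcal X$ to $[-1,1]^d$ and truncate the expansion of $\phi_x(\omega)$ at degree $\lceil CL^{1/a_*}\rceil$ in each variable. For $C$ large, the error is $o(\varepsilon)$ uniformly on $\{\Psi\le3L\}$.

The truncated sum involves $O(L^{d/a_*})$ products of Chebyshev polynomials in $x$. Each product is bounded by $1$ and has a coefficient of modulus at most $2^d$. Rounding each product to $O(L)$ binary digits adds error $o(\varepsilon)$.

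This gives a function $\psi_x$, affine in $O(L^{1+d/a_*})$ bits, with $|\psi_x-\phi_x|=o(\varepsilon)$ on $\{\Psi\le3L\}$. After a constant feature is appended, $\operatorname{Re}\int_{\{\Psi\le3L\}}\psi_x\overline{\psi_y}\,d\Lambda$ is a one-bit Gram estimator with error $o(\varepsilon)$. ∎
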